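# Subgroup analysis for multi-response regression with arbitrary memberships: Polynomial-time recovery and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subgroup analysis by pairwise fusion is attractive because it needs no model for group membership. Its standard theory, however, only places the oracle estimator among the local minimizers of a nonconvex criterion, and leaves open whether any efficient procedure finds the subgroups. We answer this question for multi-response regression with $n$ subjects, $p$ covariates and at most $K$ groups, where memberships may depend arbitrarily on the covariates. For fixed $K$ and a broad class of random designs with $n\ge A_Kp$, a polynomial-time algorithm approximates the best fit over all partitions within a constant factor, simultaneously for all response matrices. For Gaussian covariates and errors, it returns the number of groups and the oracle estimator down to the sharp separation threshold $(1-p/n)\Delta^2=8\sigma^2\log n$. In this case $A_K=\exp(O(K^4))$. We prove that first-order methods cannot improve this order, although $2p$ observations suffice for exhaustive search.

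**Keywords:** multi-response regression; subgroup analysis; exact recovery; statistical-computational gap

**2020 Mathematics Subject Classification:** Primary 62H30; Secondary 62J05, 68Q17

## 1 Introduction

Patients with the same recorded characteristics often have systematically different outcomes, because they belong to subgroups that nobody has observed. These subgroups are seldom assigned at random. A disease subtype, for example, may be more common at certain ages or in certain genotypes. Covariate effects and subgroup effects are then confounded. With intercept $\Delta\mathbf 1\{x_1>0\}$ and a Gaussian covariate $x_1$, the least squares residuals of the two groups overlap however large $\Delta$ is.

One remedy is to model the memberships, as in Shen and He [1]. Ma and Huang [2] avoided such a model by giving each subject its own intercept and fusing the intercepts with a concave penalty. Wu et al. [3] carried this approach to multiple responses, and Xu et al. [4] to censored data. The theorems of Refs. [2, 3] allow arbitrary memberships, but assert only that the oracle estimator is a local minimizer. They do not show that an algorithm reaches it.

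Existing algorithmic guarantees do not fill this gap. Ndaoud [5] and Chen and Yang [6] found sharp recovery thresholds without covariates. Algorithms for mixtures of regressions [7, 8] use covariates that are Gaussian within each group, which confounding destroys. Gaitonde and Mossel [9] allow dependence through a specific selection rule. List-decodable regression [10] uses a power of $p$ that grows with $K$. Diakonikolas et al. [11] study adaptively contaminated responses, but retain a clean part of the sample. After the covariates are projected out, our problem is compressed sensing of a finite-valued signal [12], with the added difficulty that the values are unknown.

In this article, we show that the subgroups can be identified efficiently with no membership model, and we determine the price. There are three contributions. First, we give a polynomial-time constant-factor approximation to least squares over all partitions, using $O(p)$ observations. Second, we show that the computed estimator equals the oracle estimator down to the information-theoretic threshold. Both $p$ and the number $q$ of responses may be proportional to $n$, whereas Ref. [3] requires $pq^2=o(n/\log n)$. Third, for Gaussian covariates we show that $\exp(\Theta(K^4))\,p$ observations are sufficient for our algorithm and necessary for first-order methods. To our knowledge, these results are new even for one response.

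Several ingredients have precedents. Our search combines moment descent [7, 8] with spectral analysis of filtered samples [13, 14]. The new point is a deterministic progress lemma, valid for all memberships and errors, which lets one sample be reused to any accuracy. Papailiopoulos [15] used single-label descent to reach the threshold in binary detection with a known alphabet. Our lower bounds build on hidden-direction moment matching [16], discrete Gaussians [17] and the frameworks of Refs. [18, 19].

Section 2 describes the model and the algorithm. Section 3 gives the guarantees, Section 4 the computational limits, and Section 5 concludes. The proofs are in the Appendix.

## 2 Subgroup analysis via localized spectral search

### 2.1 Model setting

We study the model of Ref. [3],
$$Y=XB+C+E,\qquad C=W\alpha. \tag{1}$$
Here $Y$ is $n\times q$, $X$ is $n\times p$, and $E$ is the error matrix. Subject $i$ has a label $z_i\in\{1,\dots,K_0\}$, and $W$ is the indicator matrix of the labels. Thus the $i$th row of $C$ is $c_i=\alpha_{z_i}$. Only an upper bound $K\ge K_0$ is known. The separation is $\Delta=\min_{k\ne l}\|\alpha_k-\alpha_l\|$.

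After a linear change of covariates we assume $X^{\mathrm T}X=nI$. Put $H=XX^{\mathrm T}/n$ and $M=I-H$. If $q<K$, we append zero responses. The best fit over all partitions is
$$\mathrm{OPT}=\min\{\|Y-XB'-C'\|_F:\ C'\text{ has at most }K\text{ distinct rows}\}.$$
The oracle estimator $(\widehat B^{\rm or},\widehat C^{\rm or})$ is the least squares fit of $Y$ on $(X,W)$.

### 2.2 Algorithm

Suppose that a trial coefficient matrix has error $\Theta$. Then some residuals lie far from all the true intercepts. Every subject whose residual is in such a region has a large value of $\|\Theta^{\mathrm T}x_i\|$, whatever its label. The leading eigenvectors of
$$\Sigma_S=|S|^{-1}\sum_{i\in S}x_ix_i^{\mathrm T},$$
computed from these subjects, must therefore be correlated with $\Theta$.

The inputs are $K$, a fraction $\nu\in(0,1)$ and a number $T$ of rounds. Put $h=\lceil\log(e/\nu)\rceil$ and $\gamma=1/(h\sqrt K)$. We use a polynomial-time $K$-means routine whose root mean squared error is within an absolute factor $a_0\ge1$ of the optimum [20].

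**Step 1 (search).** Let $V$ contain the $K$ leading right singular vectors of $MY$. For $B'\in\mathbb R^{p\times K}$, call the rows of $YV-XB'$ the residuals. Let $\Phi(B')$ be the root mean squared error of the $K$-means routine on them. A *move at scale $t$* is any operation of the following form.

- In a fixed grid of cubes of diameter $t$ in $\mathbb R^K$, choose a cube containing at least $\nu n$ residuals. Let $S$ be the corresponding subjects.
- Choose one of the $h$ leading unit eigenvectors $u$ of $\Sigma_S$, and add $\pm\gamma tu$ to one column of $B'$.

A *round* starts from the current $B'$, with $f=\Phi(B')$. It tries every sequence of at most $N=\lceil4h^2K\log(8a_0/\sqrt\nu)\rceil$ moves, including the empty sequence, with scales in
$$\{2^jf:j\in\mathbb Z\}\cap[f/(8a_0),\,2f/\sqrt\nu],$$
and keeps the endpoint with the smallest $\Phi$.

Run $T$ rounds from $B'=0$, stopping early if $f=0$. Let $C'$ be the final $K$-means fit. Put $\widetilde C=C'V^{\mathrm T}$, let $\widetilde B$ be the least squares coefficient of $Y-\widetilde C$ on $X$, and let $\widetilde R=Y-X\widetilde B-\widetilde C$.

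**Step 2 (fusion).** Put $\omega=(\log n)^{1/4}$ and $\widehat\sigma=\|\widetilde R\|_2/\sqrt n$. Keep the distinct rows of $\widetilde C$ that are shared by at least $n/(K\omega)$ subjects. Join two of them if their distance is at most $\omega\widehat\sigma$, and let $\widehat K$ be the number of connected components. Choose one representative per component. Assign each subject to the representative nearest to its row of $\widetilde C$.

**Step 3 (relabeling).** Let $F(z')$ be the residual sum of squares of $Y$ on $X$ and the indicators of a labeling $z'$. Make the single label change that decreases $F$ most. Repeat until no change decreases $F$, or $n$ changes have been made. Return the final partition and its least squares fit $(\widehat B,\widehat C)$.

## 3 Theoretical properties

In this section, we first bound the error of Step 1 without any assumption on the errors. We then locate the separation at which the full algorithm recovers the subgroups.

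### 3.1 Notation and conditions

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\kappa=p/n$. The letters $A$ and $c$ denote large and small positive constants, which may change between occurrences. Running times count arithmetic operations, with eigendecomposition treated as a polynomial-time operation. For a constant $L\ge1$, put
$$\varepsilon=4K(10L\sqrt{hK})^K\nu .$$

**Condition 3.1** For every $\Theta\in\mathbb R^{p\times K}$ with $\|\Theta\|_F=1$ and every $\mathcal D\subset\mathbb R^K$ with at most $K^2$ points, at least $\varepsilon n$ subjects satisfy $\operatorname{dist}(\Theta^{\mathrm T}x_i,\mathcal D)\ge5L$.

**Condition 3.2** If $|S|\ge\nu n$, then the $h$ largest eigenvalues of $\Sigma_S$ (all of them if $p<h$) sum to at most $L^2h$.

**Condition 3.3** For every sequence $m_n=o(n)$, we have $\max_{|S|\le m_n}\|H_{SS}-\kappa I\|_2\to0$.

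These conditions concern $X$ alone. Condition 3.1 says that a linear function of the covariates cannot imitate the difference of two intercept matrices. Condition 3.2 says that a large subsample has few inflated directions. Condition 3.3 controls the leverage of small sets and is used only for exact recovery.

**Proposition 3.1** Before normalization, let the covariates be $\Sigma_x^{1/2}\xi_i$, where $\Sigma_x$ is nonsingular and the $\xi_i$ are i.i.d., centered and isotropic. Suppose that, for all unit vectors $u$ and all $t\ge0$,
$$\mathbb E e^{tu^{\mathrm T}\xi_1}\le e^{b^2t^2/2},\qquad \mathbb P(|u^{\mathrm T}\xi_1|\ge t)\ge\rho(t), \tag{2}$$
where $\rho$ is positive and nonincreasing.

(a) There are $\nu>0$ and $A_K\ge16/\nu$, depending only on $(K,b,\rho)$, with the following property. If $n\ge A_Kp$, then Conditions 3.1 and 3.2 hold with $L=12b$, with probability at least $1-A_Ke^{-n/A_K}$.

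(b) For Gaussian covariates, both $1/\nu$ and $A_K$ can be taken to be $\exp(O(K^4))$.

(c) Condition 3.3 holds almost surely if the covariates are Gaussian or if $p=o(n)$.

Assumption (2) holds, for example, when $\xi_1$ is sub-Gaussian and contains an independent isotropic Gaussian component of fixed variance.

### 3.2 Main results

**Theorem 3.1** Assume Conditions 3.1 and 3.2. Step 1 takes time $e^{O(h^4K)}\,T\operatorname{poly}(n,q)$. Put $\zeta=2^{-T}\|Y\|_F$. For every $Y$ and every representation (1) of $Y$ with at most $K$ groups,
$$\|\widetilde R\|_F\le\Gamma(\mathrm{OPT}+\zeta), \tag{3}$$
$$\|\widetilde R\|_2+\|\widetilde C-C\|_F+\|X(\widetilde B-B)\|_2\le\Gamma(\|E\|_2+\zeta), \tag{4}$$
where $\Gamma=AK/\nu$ and $A$ is absolute.

Theorem 3.1 is deterministic, so the labels and errors may be chosen after seeing $X$. It needs no separation and no lower bound on the group sizes.

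**Theorem 3.2** Fix $K,L,\nu$ and $\pi,\delta>0$. Consider deterministic designs satisfying Conditions 3.1–3.3, with $p\le\nu n/16$ and $q=O(n)$. Let the rows of $E$ be i.i.d. $N(0,\Sigma_E)$, and put $\sigma^2=\|\Sigma_E\|_2>0$.

(a) Let the labels be arbitrary, with at least $\pi n$ subjects in each group, and let $T\ge\log_2(\|Y\|_F/\sigma)$. If $K_0=1$ or
$$(1-p/n)\Delta^2\ge(8+\delta)\sigma^2\log n, \tag{5}$$
then, with probability tending to one, $\widehat K=K_0$, the returned partition is correct, and $(\widehat B,\widehat C)=(\widehat B^{\rm or},\widehat C^{\rm or})$.

(b) Let $K_0=2$, $\Sigma_E=\sigma^2I$ and $(1-p/n)\Delta^2\le(8-\delta)\sigma^2\log n$. For every estimator, even one that knows $\alpha$ and $\sigma$, there are coefficients $B$ and labelings with both groups larger than $n/3$ for which the probability of recovering the partition tends to zero.

The algorithm uses none of $K_0,\pi,\Delta,\Sigma_E$. For random designs, Theorem 3.2 applies conditionally, so the labels may be any function of the whole matrix $X$. Inference based on the oracle estimator then transfers to an estimator that is actually computed.

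Part (b) also clarifies Refs. [2, 3]. Their local minimizer property holds even for some sequences $\Delta\to0$, where no method can find the subgroups.

## 4 Computational limits

In this section, we show that the exponent $K^4$ is not an artifact of the analysis. A set of $K$ intercepts can have order $K^2$ distinct differences. These can conceal a Gaussian covariate effect out to order $K^2$ standard deviations, beyond which only a fraction $e^{-cK^4}$ of the subjects lie. It suffices to take $q=1$.

A *general first-order method* [18] alternates multiplications by $X/\sqrt n$ and its transpose with coordinatewise Lipschitz functions of earlier iterates, of $Y$ and of side information. The number of iterations is arbitrary but fixed as $n\to\infty$. Examples include proximal gradient methods, approximate message passing and power iteration.

**Theorem 4.1** There is an absolute $c>0$ such that, for every large $K$, there are at most $K$ intercepts and a membership rule $\mathbb P(z_i=k\mid x_i)=w_k(x_i^{\mathrm T}B)$ with the following property. Let $x_i\sim N(0,I_p)$, let the errors be $N(0,\sigma^2)$ for any fixed $\sigma>0$, and let $n/p\to\beta\in(0,e^{cK^4}]$. Let the entries of $\sqrt nB$ be i.i.d. $N(0,\beta)$. Then the output $\check B$ of every general first-order method satisfies
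$$\lim_{n\to\infty}\frac{\|\check B-B\|^2}{\|B\|^2}\ge1-e^{-2cK^4}\quad\text{in probability}.$$
This remains true if the method is given a copy of $B$ with added Gaussian noise, whose squared correlation with $B$ is at most $e^{-3cK^4}$.

Thus first-order methods do hardly better than the zero estimator when $n\le e^{cK^4}p$, however small the noise. When $n\ge e^{AK^4}p$, Theorem 3.1 estimates $B$ with error $O(\sigma)$.

**Remark 4.1** The obstruction is computational. For Gaussian covariates with $n\ge2p$, a fixed unit vector $v$ satisfies $\mathbb P(\|Mv\|\le2t)\le(At)^{n/2}$. The unit vectors with at most $K^2$ distinct entries have a $t$-net of size $K^{2n}(3/t)^{K^2}$. Taking $t=cK^{-4}$ gives $\|Mv\|\ge cK^{-4}$ for all of them, with probability tending to one. Exhaustive least squares therefore estimates $C$ with error at most $AK^4\|E\|_F$.

The next result concerns much larger samples. Call two laws $\mathbb P_n,\mathbb Q_n$ of $(X,Y)$ *indistinguishable at degree $D$* if
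$$\sup_f\frac{|\mathbb E_{\mathbb P_n}f-\mathbb E_{\mathbb Q_n}f|}{(\operatorname{Var}_{\mathbb Q_n}f)^{1/2}}\to0.$$
Here $f$ ranges over polynomials of degree at most $D$ in $X$ whose coefficients are square-integrable functions of $Y$.

**Theorem 4.2** Fix an integer $\ell\ge2$. Suppose that $n\ge3p$ and $Dn^{2/(\ell+1)}=o(p)$. There is $c=c(\ell)>0$ such that, for every sufficiently large fixed $K$, each case below admits laws that are indistinguishable at degree $D$, with $\mathrm{OPT}\ge cK^{-3}\sqrt n$ under $\mathbb Q_n$.

(a) Under $\mathbb P_n$, the covariates are standard Gaussian and $\mathrm{OPT}\le e^{-cK^4}\sqrt n$.

(b) Under $\mathbb P_n$, the covariates are isotropic and satisfy the first inequality in (2). Model (1) holds with independent $N(0,\sigma^2)$ errors, for any prescribed $\sigma\in(0,1]$.

The bounds on $\mathrm{OPT}$ hold with probability tending to one.

An approximation ratio smaller than $cK^{-3}e^{cK^4}$ would distinguish the laws in (a). Any constant ratio would distinguish those in (b), once $\sigma$ is small. This is low-degree evidence that $\Gamma=\exp(O(K^4))$ has the right order and that the lower tail assumption in (2) cannot be dropped, even with polynomially many observations.

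## 5 Conclusions

We have shown that latent subgroups can be identified in polynomial time, at the sharp separation threshold, without a model for membership. For Gaussian covariates the cost is a factor $\exp(\Theta(K^4))$ in sample size.

The lower bounds apply to the stated classes of algorithms, not unconditionally to all polynomial-time algorithms. The constants in Step 1 are large, and we make no claim about its numerical performance. A practical version of the search, and exact recovery with growing $K$, remain open.

## Appendix

### A.1 Proof of Proposition 3.1

Let $\Xi$ have rows $\xi_i^{\mathrm T}$. If $n\ge Ab^4p$, the eigenvalues of $\Xi^{\mathrm T}\Xi/n$ lie in $[1/2,2]$ except with exponentially small probability [21, Theorem 4.6.1]. The normalized design is then $\Xi$ times a matrix with singular values in $[1/\sqrt2,\sqrt2]$.

*Condition 3.2.* Let $U\in\mathbb R^{p\times h}$ satisfy $\|U\|_2\le1$. For an independent $g\sim N(0,I_h)$, assumption (2) gives
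$$\mathbb E e^{\|U^{\mathrm T}\xi_1\|^2/(4b^2)}=\mathbb E e^{\langle Ug,\xi_1\rangle/(\sqrt2b)}\le\mathbb E e^{\|g\|^2/4}=2^{h/2}.$$
Hence, for $|S|=m\ge\nu n\ge p$,
$$\mathbb P(\|\Xi_SU\|_F^2>16b^2mh)\le2^{mh/2}e^{-4mh}.$$
There are at most $e^{mh}$ such sets. The matrices $U$ have a $1/2$-net in operator norm of size $5^{ph}$. A union bound shows that $\sup_U\|\Xi_SU\|_F^2\le64b^2mh$ for all these sets, except with probability $e^{-mh}$. Normalization costs a factor of 2, and $128b^2\le L^2$. Summing over $m$ proves the condition.

*Condition 3.1.* It suffices to find $\varepsilon_0>0$ with the following property. For every $\Theta$ with $\|\Theta\|_F=1$ and every $\mathcal D$, some intersection of at most four half-spaces has $\xi_1$-probability at least $\varepsilon_0$, and on it
$$\operatorname{dist}(\Theta^{\mathrm T}\xi,\mathcal D)\ge10L.$$
Indeed, these sets have VC dimension $O(p)$. If $n\ge Ap/\varepsilon_0^2$, all their empirical frequencies are within $\varepsilon_0/2$ of their probabilities, except with probability $2e^{-cn\varepsilon_0^2}$. This follows from Ref. [21, Theorem 8.3.23] and the bounded differences inequality. Normalization shrinks distances by a factor less than 2. We then choose $\nu$ so small that $\varepsilon\le\varepsilon_0/2$.

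Rotate $\mathbb R^K$ so that the columns of $\Theta$ are orthogonal, with norms $s_1\ge s_2\ge\cdots$. Then $s_1\ge K^{-1/2}$. Write the first coordinate of $\Theta^{\mathrm T}\xi$ as $s_1g$, and define
$$t_0=0,\qquad t_j'=\sqrt{2/\rho(t_j)},\qquad t_{j+1}=t_j'+20L\sqrt K .$$
By Chebyshev's inequality, each set $\{t_j\le|g|\le t_j'\}$ with $0\le j\le K^2$ has probability at least $\rho(t_{K^2})/2$. The first coordinate of a point of $\mathcal D$, divided by $s_1$, is at distance less than $10L\sqrt K$ from at most one of these sets. So one set is far from all of $\mathcal D$. Its positive or negative half gives $\varepsilon_0=\rho(t_{K^2})/4$. This proves (a).

For (b), we have $L=12$ and distinguish two cases.

- Suppose $K=1$ or $s_2<1/K$. Then $s_1^2\ge3/4$. Take $K^2+1$ unit intervals in $[0,AK^2]$ separated by gaps $20L$. One is at distance at least $10L$ from the first coordinates of $\mathcal D$. Its probability is at least $e^{-AK^4}$.
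- Suppose $s_2\ge1/K$. Take $(K+1)^2$ unit squares in $[0,AK]^2$ separated by gaps $20L$. One is at distance at least $10L$ from the projection of $\mathcal D$ on the first two coordinates. These coordinates of $\Theta^{\mathrm T}\xi$ are independent, with variances in $[K^{-2},1]$. So the square has probability at least $e^{-AK^4}$.

Thus $\varepsilon_0=e^{-AK^4}$, and $\nu=e^{-A'K^4}$ works for a large absolute $A'$.

*Condition 3.3.* For Gaussian covariates, $H$ is a uniformly random projection. Concentration on the sphere gives $\mathbb P(|v^{\mathrm T}Hv-\kappa|>t)\le2e^{-cnt^2}$ for each unit $v$. The spheres of all coordinate subspaces of dimension $\lfloor\tau n\rfloor$ have $1/4$-nets of total size at most $(9e/\tau)^{\tau n}$. For each $t$, a small $\tau$ therefore gives $\max_{|S|\le\tau n}\|H_{SS}-\kappa I\|_2\le2t$, with exponentially small failure probability.

If $p=o(n)$, apply the proof of Condition 3.2 with any fixed $\tau$ in place of $\nu$. It gives $\|H_{SS}\|_2\le2\tau L^2\lceil\log(e/\tau)\rceil$ for $|S|\le\tau n$, and this bound tends to zero with $\tau$. The Borel–Cantelli lemma completes both cases. ∎

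### A.2 Proof of Theorem 3.1

**Lemma A.1** If a matrix $U$ with $n$ rows has at most $K^2$ distinct rows, then $\|MU\|_F\ge\sqrt\nu\|U\|_F$.

*Proof.* Let $v$ be a column of $U$, and write $Hv=X\theta$. We may assume $\theta\ne0$. Apply Condition 3.1 to $\Theta=(\theta/\|\theta\|,0,\dots,0)$ and the points $(v_i/\|\theta\|,0,\dots,0)$. This gives
$$\|Mv\|^2=\|v-X\theta\|^2\ge\varepsilon n\|\theta\|^2=\varepsilon\|Hv\|^2.$$
Since $4\nu\le\varepsilon\le1$, we get $\|v\|^2\le(1+1/\varepsilon)\|Mv\|^2\le\|Mv\|^2/\nu$. ∎

Fix any representation (1). Let $\bar c_i$ and $\bar e_i$ be the rows of $CV$ and $EV$. Put $\mathcal C=\{\bar c_1,\dots,\bar c_n\}$ and $\eta=\|EV\|_F/\sqrt n$. For a trial matrix $B'$, put $\Theta=BV-B'$ and $s=\|\Theta\|_F$. Its residuals are
$$r_i=\Theta^{\mathrm T}x_i+\bar c_i+\bar e_i.$$

We first note that
$$\sqrt\nu\,s-\eta\le\Phi(B')\le a_0(s+\eta). \tag{A1}$$
For the upper bound, use $\mathcal C$ as the centers. For the lower bound, consider the at most $K^2$ differences between a fitted center and a point of $\mathcal C$. The vectors $\Theta^{\mathrm T}x_i$ have root mean squared distance at most $\Phi(B')+\eta$ from this set. By Condition 3.1, that distance is at least $5L\sqrt\varepsilon\,s$.

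**Lemma A.2** If $s>0$, $\eta\le\sqrt\nu\,s$ and $s/2\le t\le s$, then some move at scale $t$ reduces $s^2$ to at most $(1-\gamma^2/2)s^2$.

*Proof.* Apply Condition 3.1 with $\mathcal D=(\mathcal C-\mathcal C)/s$. At least $\varepsilon n$ subjects satisfy
$$\operatorname{dist}(\Theta^{\mathrm T}x_i+\bar c_i,\mathcal C)\ge5Ls.$$
Discard those with $\|\bar e_i\|>s$, of which there are at most $\nu n$. Also discard those with $\|\Theta^{\mathrm T}x_i\|>L\sqrt h\,s$, of which there are fewer than $\nu n$ by Condition 3.2.

At least $\varepsilon n/2$ subjects remain. Their residuals have distance between $(5L-1)s$ and $(L\sqrt h+1)s$ from $\mathcal C$. They occupy at most
$$K\{4(L\sqrt h+1)\sqrt K+2\}^K\le K(10L\sqrt{hK})^K$$
cubes. By the definition of $\varepsilon$, one cube contains at least $2\nu n$ of them.

Let $S$ consist of all subjects whose residuals lie in this cube. Every $j\in S$ has $\operatorname{dist}(r_j,\mathcal C)\ge(5L-2)s$. Whatever its label, it therefore satisfies
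$$\|\Theta^{\mathrm T}x_j+\bar e_j\|\ge(5L-2)s.$$
The root mean square of $\|\bar e_j\|$ over $S$ is at most $\eta/\sqrt\nu\le s$. Hence
$$\operatorname{tr}(\Theta^{\mathrm T}\Sigma_S\Theta)\ge(5L-3)^2s^2\ge4L^2s^2.$$

Let $\Pi$ project on the $h$ leading eigenvectors of $\Sigma_S$. By Condition 3.2, the leading eigenvalues are at most $L^2h$ and the others are at most $L^2$. Thus $4s^2\le h\|\Pi\Theta\|_F^2+s^2$.

The quantity $\|\Pi\Theta\|_F^2$ is a sum of at most $hK$ squared inner products. So some leading eigenvector $u$ and some column $\theta$ of $\Theta$ satisfy $|u^{\mathrm T}\theta|\ge\gamma s$. The corresponding move, with the correct sign, has squared error at most
$$s^2-2\gamma^2ts+\gamma^2t^2\le(1-\gamma^2/2)s^2.\qquad∎$$

Consider a round that starts with $f\ge4a_0\eta/\sqrt\nu$. By (A1), initially $s\le2f/\sqrt\nu$. As long as $s>f/(4a_0)$, we have $\eta\le\sqrt\nu\,s$, and an allowed scale lies in $[s/2,s]$. By Lemma A.2, some sequence of at most $N$ moves reaches $s\le f/(4a_0)$. At its endpoint, (A1) gives $\Phi\le f/2$.

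No round increases $\Phi$, and $\Phi(0)\le a_0\|Y\|_F/\sqrt n$. Therefore
$$\|M(YV-C')\|_F\le4a_0\nu^{-1/2}\|EV\|_F+a_0\zeta. \tag{A2}$$

Now write
$$\widetilde R=M(YV-C')V^{\mathrm T}+MY(I-VV^{\mathrm T}).$$
Since $MC$ has rank at most $K$, the Eckart–Young theorem bounds the second term by the norm of $E$, in both norms. Choosing a representation that attains $\mathrm{OPT}$ gives (3).

For any representation, $\|EV\|_F\le\sqrt K\|E\|_2$, so $\|\widetilde R\|_2\le A\sqrt{K/\nu}\,(\|E\|_2+\zeta)$. The matrix $M(\widetilde C-C)=ME-\widetilde R$ has rank at most $2K$. By Lemma A.1,
$$\|\widetilde C-C\|_F\le\sqrt{2K/\nu}\,(\|E\|_2+\|\widetilde R\|_2).$$
Together with $X(\widetilde B-B)=H(E+C-\widetilde C)$, this proves (4).

Finally, there are $O(h)$ scales and at most $2hK/\nu$ moves per scale. Since $K\le1/\nu\le e^h$ and $N=O(h^3K)$, a round examines $e^{O(h^4K)}$ matrices. ∎

### A.3 Proof of Theorem 3.2(a)

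All bounds below hold on one event whose probability tends to one, and are uniform over the labelings considered. We have $\|E\|_2=O(\sigma\sqrt n)$ and $\omega\sigma=o(\Delta)$.

**(I) The number of groups.** Theorem 3.1 gives $\|\widetilde C-C\|_F=O(\sigma\sqrt n)$ and $\widehat\sigma=O(\sigma)$.

For a lower bound on $\widehat\sigma$, let $v$ be a leading unit eigenvector of $\Sigma_E$. Then $\|\widetilde Rv\|$ is at least the distance from $Ev$ to the span of $(X,W,\widetilde W)$, where $\widetilde W$ indicates the groups of $\widetilde C$. For each of the at most $K^n$ possible $\widetilde W$, the squared distance is $\sigma^2\chi^2_m$ with $m\ge n/2$. Since $\mathbb P(\chi_m^2\le tm)\le(et)^{m/2}$, a union bound gives $\widehat\sigma\ge c\sigma$.

Every row kept in Step 2 is shared by at least $n/(K^2\omega)$ members of one true group. It is therefore within $O(\sigma\sqrt\omega)$ of that group's intercept. Conversely, at least $\pi n/K$ members of each true group share a row, which is kept and is within $O(\sigma)$ of their intercept.

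Since $\sigma\sqrt\omega\ll\omega\widehat\sigma\ll\Delta$, the components correspond bijectively to the true groups. Thus $\widehat K=K_0$, which finishes the case $K_0=1$. Let $z^{(0)}$ be the labeling from Step 2, and let $C^{(0)}$ be the matrix of assigned representatives. The triangle inequality gives $\|c_i^{(0)}-c_i\|\le2\|\widetilde c_i-c_i\|+O(\sigma\sqrt\omega)$. Hence
$$\|C^{(0)}-C\|_F^2=O(\omega n\sigma^2). \tag{A3}$$

**(II) Localization.** Let $P$ project on the columns of $MW$. Write $\widehat C^{\rm or}=W\widehat\alpha$, and let $\widehat E=(M-P)E$ be the oracle residual. By Lemma A.1, the smallest singular value of $MW$ is at least $\sqrt{\nu\pi n}$. So $\|\widehat\alpha-\alpha\|_F=O(\sigma)$.

Let $C'$ have at most $K$ distinct rows, and put $U=\widehat C^{\rm or}-C'$. Since $U$ has rank at most $2K$,
$$\|M(Y-C')\|_F^2-F(z)=\|MU\|_F^2+O(\sigma\sqrt n)\|MU\|_F. \tag{A4}$$
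Consequently, $F\ge F(z)-O(n\sigma^2)$ everywhere. Also, (A3) gives $F(z^{(0)})\le F(z)+O(\omega n\sigma^2)$.

Take any $z'$ with $F(z')\le F(z^{(0)})$. Let $W'$ be its indicator matrix and $\alpha'$ its fitted intercepts. By (A4) and Lemma A.1,
$$\|W\widehat\alpha-W'\alpha'\|_F^2=O(\omega n\sigma^2).$$
The most frequent label in true group $k$ therefore has fitted intercept within $o(\Delta)$ of $\widehat\alpha_k$. These labels are distinct, so we may call this label $k$. Each member of $S=\{i:z_i'\ne z_i\}$ contributes at least $\Delta^2/4$ to the last display. Thus $|S|=o(n)$.

**(III) Descent.** We claim that, if $S\ne\varnothing$, correcting some label in $S$ decreases $F$ by at least $c\Delta^2$.

Put $G=W-W'$, $D=G\widehat\alpha$ and $D'=G\alpha'$. Denote the rows of $D,D'$ by $d_i,d_i'$. These rows vanish outside $S$, and $\|d_i\|\ge(1-o(1))\Delta$ on $S$. Hence $\|G\|_F$ is both $o(\sqrt n)$ and $O(\|D\|_F/\Delta)$.

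Let $P'$ project on the columns of $MW'$. The smallest singular value of $MW'$ is at least $c\sqrt n$, and $\|P'-P\|_2=o(1)$. From $MY=MW'\widehat\alpha+MD+\widehat E$, we obtain
$$MW'(\alpha'-\widehat\alpha)=P'(D+\widehat E),$$
$$R':=M(Y-W'\alpha')=(M-P')D+\widehat E-P'\widehat E.$$
We have $W'^{\mathrm T}\widehat E=-G^{\mathrm T}\widehat E$, and
$$\|G^{\mathrm T}\widehat E\|_F\le\|G\|_F\|E\|_2=o(\sqrt n\|D\|_F).$$
It follows that $\|P'\widehat E\|_F=o(\|D\|_F)$ and $\|\alpha'-\widehat\alpha\|_F=O(\|D\|_F/\sqrt n)$. In turn,
$$\|D'-D\|_F=o(\|D\|_F),\qquad\langle\widehat E,D'-D\rangle=o(\|D\|_F^2).$$

Correcting label $i$ while holding $\alpha'$ fixed decreases the residual sum of squares by $2\langle R_i',d_i'\rangle-M_{ii}\|d_i'\|^2$. Refitting can only decrease it further. By the preceding estimates and Condition 3.3, the sum of these gains over $S$ is
$$\sum_{i\in S}\big\{(1-\kappa)\|d_i\|^2+2\langle\widehat e_i,d_i\rangle\big\}-2\|PD\|_F^2+o(\|D\|_F^2). \tag{A5}$$

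Define
$$u_i=\max_{k\ne l}\frac{|\langle\widehat e_i,\widehat\alpha_k-\widehat\alpha_l\rangle|}{\|\widehat\alpha_k-\widehat\alpha_l\|}.$$
The Gaussian matrices $\widehat E$ and $\widehat\alpha$ are independent. Given $\widehat\alpha$, each normalized inner product is centered Gaussian with variance at most $M_{ii}\sigma^2$. Therefore
$$\max_iu_i\le\sigma\sqrt{(2+o(1))(1-\kappa)\log n}.$$
By (5), every brace in (A5) is at least $c_\delta\|d_i\|^2$, for a constant $c_\delta>0$. Outside $J=\{i:u_i>\Delta/10\}$, it is at least $\|d_i\|^2/2$.

It remains to control $PD$. Write $D=D_J+D_{J^c}$ according to the rows. The matrix $P$ is deterministic with trace at most $K$, and $\max_i\mathbb P(i\in J)\to0$. Markov's inequality gives $\sum_{i\in J}P_{ii}=o(1)$. Thus $\|PD_J\|_F=o(\|D\|_F)$.

Next, for any unit vector of the form $MWv$, Condition 3.3 and Lemma A.1 give
$$\|(MWv)_S\|\le\left(\sqrt{|S|/(\pi n)}+\|H_{SS}\|_2^{1/2}\right)\|Wv\|\le\sqrt{\kappa/\nu}+o(1).$$
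Since $\kappa\le\nu/16$, we get $\|PD_{J^c}\|_F\le(1/4+o(1))\|D_{J^c}\|_F$. Hence (A5) is at least
$$c_\delta\|D_J\|_F^2+\tfrac38\|D_{J^c}\|_F^2-o(\|D\|_F^2)\ge c|S|\Delta^2.$$
This proves the claim.

The total possible decrease of $F$ is $O(\omega n\sigma^2)$, so Step 3 reaches the true partition within $o(n)$ changes. It stops there. Indeed, a neighbor $z'$ with $F(z')<F(z)$ would satisfy the claim with $|S|=1$, which gives the opposite inequality. ∎

### A.4 Proof of Theorem 3.2(b)

After translating and rotating the responses, only the first response carries information. So consider $y=XB+\Delta z+e$ with $z\in\{0,1\}^n$. Take $z$ uniform, which makes both groups larger than $n/3$ with probability tending to one. Independently, take $B\sim N(0,\tau^2I)$.

For fixed $n$, as $\tau\to\infty$, the joint law is within vanishing total variation distance of one in which $Hy$ is independent of $(z,My)$. It therefore suffices to consider randomized estimators based on $My$. The posterior is proportional to $\exp\{-\|M(y-\Delta z')\|^2/(2\sigma^2)\}$.

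Flipping the $i$th true label increases the posterior exactly when
$$\frac{(1-2z_i)(Me)_i}{\sigma\sqrt{M_{ii}}}>\frac{\Delta\sqrt{M_{ii}}}{2\sigma}.$$
The right side is at most $\sqrt{(2-\delta/4+o(1))\log n}$. Given $z$, the left sides are standard normal, with correlations uniformly $o(1)$ by Condition 3.3.

Fix $m$ and split the subjects into $m$ nearly equal blocks. By Slepian's comparison with an equicorrelated vector, the maximum in each block is at least $(1-o(1))\sqrt{2\log n}$ with probability tending to one. So at least $m$ labelings have larger posterior than the truth.

Any labeling with $m$ better competitors has posterior mass at most $1/m$. A partition corresponds to two labelings. The Bayes success probability is thus at most $2/m+o(1)$, and $m$ is arbitrary. ∎

### A.5 A coupling for the lower bounds

Let $\varphi$ be the standard normal density, and let $\mathcal H_j$ be the orthonormal Hermite polynomials. Constants in this subsection depend only on $\ell$.

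**Lemma A.3** For every $\ell\ge1$ and all sufficiently large $K$, there are random variables $g\sim N(0,1)$ and $r\in[0,K]$, and a set $\mathcal A\ni0$ of at most $K$ reals, such that

(i) $\mathbb E[\mathcal H_j(g)\mid r]=0$ for $1\le j\le\ell$;

(ii) $r-g\in\mathcal A$ whenever $|g|\le cK^2$;

(iii) $r$ has a density bounded by $A$.

*Proof.* **(I) Splitting the Gaussian between two lattices.** We construct $d\in(0,1/2]$ and a continuous, compactly supported $u$ with $|u|\le\varphi/2$. With $d_1=d$, $d_2=\sqrt2d$, $\psi_1=\varphi+u$ and $\psi_2=\varphi-u$, it will satisfy
$$d_i\sum_{k\in\mathbb Z}(\psi_i\mathcal H_j)(t+kd_i)=\mathbf 1\{j=0\},\qquad t\in\mathbb R,\ 0\le j\le\ell. \tag{A6}$$

Use the transform $\widehat f(\xi)=\int f(x)e^{-2\pi\mathrm i\xi x/d}\,dx$, so that $\widehat\varphi(\xi)=e^{-2\pi^2\xi^2/d^2}$. Put $\Lambda_1=\mathbb Z$ and $\Lambda_2=\mathbb Z/\sqrt2$. Comparing Fourier coefficients shows that (A6) holds if the derivatives of $\widehat u$ of orders $0,\dots,\ell$

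- vanish at $0$;
- agree with those of $-\widehat\varphi$ on $\Lambda_1\setminus\{0\}$;
- agree with those of $\widehat\varphi$ on $\Lambda_2\setminus\{0\}$.

For nonzero $\lambda\in\Lambda_1\cup\Lambda_2$, define
$$Z_\lambda(\xi)=\frac{\{\sin(\pi\xi)\sin(\sqrt2\pi\xi)\}^{\ell+1}\sin(\xi-\lambda)}{(\xi-\lambda)^{\ell+2}}.$$
This function is entire, of exponential type at most $A$. It vanishes to order at least $\ell+1$ at every other point of $\Lambda_1\cup\Lambda_2$. On the real line, $|Z_\lambda(\xi)|\le A(1+|\xi-\lambda|)^{-\ell-2}$. By Bernstein's inequality, its first $\ell$ derivatives are bounded by $A$.

For every nonzero integer $k$, both $k\sqrt2$ and $k/\sqrt2$ have distance at least $c/|k|$ from $\mathbb Z$. Hence $|Z_\lambda(\lambda)|\ge c|\lambda|^{-\ell-1}$.

Let $Q_\lambda$ be the degree-$\ell$ Taylor polynomial at $\lambda$ of $\mp\widehat\varphi/Z_\lambda$, with the sign required above. The preceding bounds give
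$$\|Z_\lambda Q_\lambda\|_{L^1(\mathbb R)}\le A(|\lambda|/d)^Ae^{-2\pi^2\lambda^2/d^2}.$$
By the Paley–Wiener theorem, $Z_\lambda Q_\lambda=\widehat u_\lambda$ for a continuous $u_\lambda$ supported in $[-Ad,Ad]$. Moreover, $\|u_\lambda\|_\infty\le d^{-1}\|Z_\lambda Q_\lambda\|_{L^1}$.

The series $u=\sum_\lambda u_\lambda$ converges uniformly and meets all the interpolation requirements. Also, $\|u\|_\infty\to0$ as $d\to0$. Taking the real part preserves (A6). We now fix $d$ so small that $|u|\le\varphi/2$.

**(II) Covering a long range with few intercepts.** Fix $i\in\{1,2\}$ and let $m=\lfloor K/12\rfloor$. Draw $g$ with density $\psi_i$, and write $g=t+kd_i$ with $t\in[0,d_i)$. By (A6), $t$ is uniform. Given $t$, the integer $k$ has probabilities $\pi_k=d_i\psi_i(t+kd_i)$.

Given $t$, couple $k$ with an index $v\in\{0,\dots,m-1\}$ through
$$\pi_{kv}=\begin{cases}\pi_k\mathbf 1\{k\equiv v\ (\mathrm{mod}\ m)\},&|k|>m,\\ \pi_k/m+w_{kv},&|k|\le m.\end{cases}$$
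Here $w_{kv}$ vanishes unless $0\le k\le\ell$. It is defined by the equations, for $0\le j\le\ell$,
$$\sum_{k=0}^{\ell}w_{kv}\mathcal H_j(t+kd_i)=\sum_{|k|>m}\pi_k\Big(\frac1m-\mathbf 1\{k\equiv v\ (\mathrm{mod}\ m)\}\Big)\mathcal H_j(t+kd_i).$$

This Vandermonde system has an inverse bounded uniformly in $t$. Its right side is $O(e^{-cm^2})$ and sums to zero over $v$. Hence $w_{kv}=O(e^{-cm^2})$ and $\sum_vw_{kv}=0$. Since $\pi_k\ge c$ for $0\le k\le\ell$, the $\pi_{kv}$ are nonnegative for large $m$, and they have the correct $k$-marginal. By (A6),
$$\sum_k\pi_{kv}\mathcal H_j(t+kd_i)=\mathbf 1\{j=0\}/m.$$

Set $r=t+vd_i$. Then $r$ is uniform on $[0,md_i)$, and (i) holds. Moreover, $r-g=(v-k)d_i$. For $|k|\le m$, this takes at most $3m$ values, including zero. For $m<|k|\le m^2$, it equals $-m\lfloor k/m\rfloor d_i$ and takes at most $2m+1$ values.

Finally, choose $i$ uniformly from $\{1,2\}$. Then $g$ has density $(\psi_1+\psi_2)/2=\varphi$. On $|g|\le m^2d$, the difference $r-g$ takes at most $10m+2\le K$ values. ∎

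### A.6 Proof of Theorem 4.1

Apply Lemma A.3 with $\ell=6$. Let $a=r-g$ if this belongs to $\mathcal A$, and $a=0$ otherwise. The intercepts are the points of $\mathcal A$, and the membership rule is the conditional law of $a$ given $g$. For an independent standard normal $e$, put
$$y=g+a+\sigma e,\qquad y^*=r+\sigma e.$$
Then $\epsilon_K:=\mathbb P(y\ne y^*)\le e^{-c'K^4}$ for an absolute $c'>0$.

We use Theorem 1 of Ref. [18]. It applies to a Gaussian design when the response is a measurable function, of at most linear growth, of the linear predictor and an independent square-integrable variable. The conditional quantile transform of a standard normal variable gives such a representation here, since $a$ is bounded.

For our Gaussian prior, that theorem states the following. Let $\mu_0$ be the squared correlation of the side information. After $s$ iterations, the limiting relative squared error is at least $1-\mu_s$, where
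$$\frac{\mu_{s+1}}{1-\mu_{s+1}}=\frac{\mu_0}{1-\mu_0}+\frac{\beta\,\mathcal J(\mu_s)}{1-\mu_s},\qquad \mathcal J(\mu)=\mathbb E\big[\mathbb E(g_1\mid y,g_0)^2\big]. \tag{A7}$$
Here $g_0,g_1$ are independent standard normal variables, and $y$ is generated from $g=\sqrt\mu g_0+\sqrt{1-\mu}\,g_1$.

We bound $\mathcal J(\mu)$ for $\mu\le1/2$. Let $|f|\le1$, and expand $f(y,x)=\sum_kf_k(y)\mathcal H_k(x)$, so that $|f_k|\le1$. The Hermite addition formula gives
$$\mathbb E[g_1\mathcal H_k(g_0)\mid g]=\sqrt{(k+1)(1-\mu)}\,\mu^{k/2}\mathcal H_{k+1}(g).$$
Given $g$, the variable $y^*$ is independent of $(g_0,g_1)$. Hence
$$\mathbb E[g_1f(y^*,g_0)]=\sum_{k\ge0}\sqrt{(k+1)(1-\mu)}\,\mu^{k/2}\,\mathbb E[f_k(y^*)\mathcal H_{k+1}(g)].$$
The expectations on the right are at most one in absolute value. They vanish for $k\le5$ by Lemma A.3(i). So the sum is at most $A\mu^3$. Replacing $y^*$ by $y$ changes the left side by at most $2\sqrt{\epsilon_K}$.

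Thus $\Psi=\mathbb E(g_1\mid y,g_0)$ satisfies $\mathbb E|\Psi|\le A\mu^3+2\sqrt{\epsilon_K}$. Since $\mathbb E\Psi^4\le3$, Hölder's inequality gives
$$\mathcal J(\mu)\le(\mathbb E|\Psi|)^{2/3}(\mathbb E\Psi^4)^{1/3}\le A(\mu^2+\epsilon_K^{1/3}).$$

Take $c=c'/12$ and $\bar\mu=e^{-2cK^4}$, so that $\epsilon_K^{1/3}\le\bar\mu^2$. If $\mu_s\le\bar\mu$, then (A7) gives, for large $K$,
$$\mu_{s+1}\le2\mu_0+A\beta\bar\mu^2\le Ae^{-3cK^4}\le\bar\mu .$$
Induction completes the proof. ∎

### A.7 Proof of Theorem 4.2

For (a), take $(g,r)$ from Lemma A.3, and let $\sigma=e^{-K^4}$.

For (b), take $g=s+d(U_0+\dots+U_\ell)$. Here the $U_j$ are uniform on $[-1/2,1/2]$, $s$ is finitely supported, and all these variables are independent. We choose $s$ so that $g$ has the first $\ell$ Gaussian moments. To see that this is possible, solve the triangular moment equations for $s$ up to order $2\ell$. As $d\to0$, the solutions tend to the Gaussian moments. Their Hankel matrix is thus positive definite for small $d$, and Gaussian quadrature supplies $s$.

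The characteristic function of this $g$ vanishes to order at least $\ell+1$ at the nonzero multiples of $2\pi/d$. Its density therefore satisfies (A6) with spacing $d$. Hence $r=g\bmod d$ satisfies properties (i) and (iii) of Lemma A.3. Since $g$ is bounded, $r-g$ takes at most $K$ values for large $K$.

In both cases, take i.i.d. copies $(g_i,r_i)$ and put $y_i=r_i+\sigma e_i$, with independent standard normal $e_i$. Under $\mathbb P_n$, draw $\theta$ uniformly from the unit sphere and set
$$x_i=g_i\theta+(I-\theta\theta^{\mathrm T})\xi_i,\qquad\xi_i\sim N(0,I_p).$$
Under $\mathbb Q_n$, let the $x_i$ be standard Gaussian and independent of $Y$.

*The values of OPT.* Under $\mathbb P_n$, we have $y_i=x_i^{\mathrm T}\theta+(r_i-g_i)+\sigma e_i$. In case (b), this is model (1), and the covariates are isotropic and sub-Gaussian given $\theta$. In case (a), the covariates are standard Gaussian. Replacing the intercepts outside $\mathcal A$ by zero leaves mean squared error at most
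$$\sigma^2+\mathbb E\big[(K+|g|)^2\mathbf 1\{|g|>cK^2\}\big]\le e^{-c'K^4}.$$
The law of large numbers gives the bound in (a).

Under $\mathbb Q_n$, the vector $Y$ has density at most $A^n$, and $\|Y\|\le AK\sqrt n$ with probability tending to one. Condition on $X$. For each of the $K^n$ labelings, the fitted values lie in a subspace of dimension $\lfloor n/2\rfloor$. For small $t$, the points of the ball of radius $AK\sqrt n$ within distance $t\sqrt n$ of that subspace have volume at most $(AKt)^{n/2}$. A union bound with $t=cK^{-3}$ gives the lower bound on $\mathrm{OPT}$.

*Indistinguishability.* We use the Hermite calculation of Ref. [19]. Put $\lambda_k=\mathbb E[\mathbb E(\mathcal H_k(g)\mid y)^2]$. Then $\lambda_0=1$ and $\lambda_1=\dots=\lambda_\ell=0$. Also, $\lambda_k\le A$ for all $k$. This follows from Jensen's inequality in case (a), and from Cramér's bound $|\mathcal H_k(x)|\le2e^{x^2/4}$ in case (b).

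The two laws have the same $Y$-marginal. Expand in the Hermite basis of $X$, and use $\mathbb E[\mathcal H_k(\theta^{\mathrm T}\xi)\mathcal H_k(\theta'^{\mathrm T}\xi)]=\langle\theta,\theta'\rangle^k$. The square of the supremum in the definition of indistinguishability equals
$$\sum_{t=1}^D\mathbb E\langle\theta,\theta'\rangle^t\sum_{k_1+\dots+k_n=t}\ \prod_{i=1}^n\lambda_{k_i},$$
where $\theta'$ is an independent copy of $\theta$.

A nonzero product has at most $t/(\ell+1)$ positive indices. The inner sum therefore has at most $2^tn^{t/(\ell+1)}$ nonzero terms, each at most $A^t$. Since $|\mathbb E\langle\theta,\theta'\rangle^t|\le(t/p)^{t/2}$, the whole expression is at most
$$\sum_{t\ge1}\left(2An^{1/(\ell+1)}\sqrt{D/p}\right)^t\to0.\qquad∎$$
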